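\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathsf{O}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\der}{\,\mathrm{d}}
\newcommand{\lp}[1]{^{\downarrow #1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

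\title{Three datasets are better than two: Generic cryo-EM reconstruction from second moments without a bandlimit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kileel, Mickelin, Singer and Xu showed that two cryo-EM datasets can determine a molecule through their first two moments. They assume that one dataset is uniformly oriented, that the molecule is bandlimited, and that its radial functions are linearly independent. We drop all three assumptions and find how many datasets are then needed. Consider a generic structure supported in a ball, imaged under generic, unknown, in-plane uniform viewing distributions, and measure resolution by polynomial degree. For every $d$ above a very large absolute constant, the second moments of three datasets, truncated at degree $d$, determine the structure to the same degree $d$, up to rotation and reflection. After an initialization of fixed size, the reconstruction consists of linear solves and takes time polynomial in $d$. In particular, the untruncated moments determine the whole structure and all three distributions. The second moments of two generic datasets, truncated at any finite degree, do not determine even the degree-$4$ part of the structure. For generic polynomial structures of large fixed degree at noise level $\sigma$, it follows that $\omega(\sigma^4)$ images suffice when three datasets are kept apart, while order $\sigma^6$ images are necessary when they are pooled.
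\end{abstract}

\section{Introduction}

In single-particle cryo-electron microscopy (cryo-EM), a molecule must be reconstructed from very noisy projections whose orientations are not recorded. At high noise level $\sigma$, the number of images needed is governed by the lowest moment of the images that identifies the molecule \cite{APS,BBKNPW}. Second moments cost about $\sigma^4$ images and third moments about $\sigma^6$. It therefore matters which experiments make the second moment sufficient.

Kileel, Mickelin, Singer and Xu \cite{KMSX} proposed imaging the same molecule under two viewing distributions and keeping the two second moments apart. Their uniqueness theorem requires one distribution to be exactly uniform. It also requires an angular bandlimit $L$ and linear independence of the $(L+1)^2$ radial functions of the structure. Images of side $M$ supply about $M$ radial samples, so this confines the method to $L\lesssim\sqrt M$, although the images carry information up to $L\asymp M$. The authors ask whether uniformity can be dropped, whether higher resolution can be reached, and whether keeping datasets apart also helps estimators other than theirs.

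This paper studies these questions for structures with no bandlimit, with resolution measured by polynomial degree. There is a sharp transition in the number of datasets. Three generic datasets recover the structure to the full resolution of the images, once that resolution exceeds an absolute constant. Two generic datasets, at any finite resolution, leave even its coarse shape undetermined.

A count explains the number three. Raising the degree from $k-1$ to $k$ adds about $k^2/2$ unknown coefficients. The second moment of one dataset adds about $k^2/4$ equations, nearly all of them linear in the new coefficients. Two datasets fall short by about $k/2$ equations, and three have a surplus. The work lies in proving that these equations have the expected rank, and in showing that the surplus also fixes the unknown distributions and the low-degree coefficients.

Sections~\ref{sec:notation}--\ref{sec:contrib} give the notation, the model, the earlier work and a summary of results. Section~\ref{sec:prelim} derives the moment equations, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:unique} proves uniqueness. Section~\ref{sec:sharp} treats sharpness and sample complexity, and Section~\ref{sec:concl} concludes. Supporting proofs are in the appendices.

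\subsection{Notation}\label{sec:notation}

Let $\cH_\ell$ be the space of complex spherical harmonics of degree $\ell$. Let $\cP_k$ be the space of complex homogeneous polynomials of degree $k$ in three variables, identified with their restrictions to the sphere $S^2$. Thus
\[
\cP_k=\cH_k\oplus\cP_{k-2},\qquad \dim\cP_k=\tbinom{k+2}{2},\qquad \cP_{-1}=\cP_{-2}=0 .
\]
The space of all polynomials of degree at most $s$ on $S^2$ is $\cV_s=\cP_s\oplus\cP_{s-1}$. We write $k\equiv k'$ for equality of parity. The dot product on $\CC^3$ is bilinear, and orthogonal matrices act on functions by $(gp)(x)=p(g^{-1}x)$.

The Funk transform $(\cF f)(v)$ is the mean of $f$ over the great circle perpendicular to $v$. It acts on $\cH_\ell$ as multiplication by the Legendre value $P_\ell(0)$, which is nonzero for even $\ell$.

\subsection{Image formation model}

A \emph{structure} is a real square-integrable function $\Phi$ supported in the unit ball of $\R^3$, normalized by $\int\Phi=1$. Its projection at orientation $R\in\SO(3)$ is
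\[
I_R(y)=\int_{\R}\Phi\big(R(y_1,y_2,x_3)\big)\der x_3 .
\]
An observation is $I_R$ plus independent Gaussian white noise of known level $\sigma$ on the unit disc. As in the analysis of \cite{KMSX}, shifts and the contrast transfer function are omitted.

There are $J$ datasets of the same structure. In dataset $j$, the viewing direction $v=Re_3$ has an unknown probability density $\rho_j$ on $S^2$, and the in-plane angle is uniform. We call this the \emph{general model}. In the \emph{even model} we also require $\rho_j(v)=\rho_j(-v)$. Even distributions result from adding the mirror image of every observation to the data. They are the distributions, with vanishing odd harmonics, used in \cite{KMSX}.

\subsection{Existing methods}

\paragraph{Likelihood-based approaches.}
Standard software maximizes a marginal likelihood or posterior by iterative refinement \cite{Scheres,Punjani}, usually on one merged collection of images. Frequency marching \cite{BGPS} organizes the refinement from low to high resolution.

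\paragraph{Method of moments.}
Kam \cite{Kam} introduced moments to cryo-EM. Under uniform orientations, the second moment leaves one unknown orthogonal matrix for each harmonic degree. In bandlimited models, third moments give recovery up to a finite list \cite{BBKNPW,FLSWX}, and unique constructive recovery under a condition on the radial shells \cite{BBEKKS}.

Second moments identify generic sums of point masses or Gaussians \cite{BKKMS}. For one non-uniform dataset, Sharon et al.\ \cite{SKKLS} verified computationally that there are finitely many solutions for a range of bandlimits. Bendory et al.\ \cite{BEKKS} proved uniqueness, with a linear marching algorithm, when whole rotated bandlimited volumes are observed without projection. The closest result is the theorem of \cite{KMSX} described above.

\paragraph{Borrowed ideas.}
Polynomial moments of projections were used by Goncharov \cite{Gon} and Salzman \cite{Sal} to orient individual images. Alternating linear updates of a signal and a distribution appear in \cite{BEKKS}, and the proof in \cite{KMSX} is also an induction on degree. Our main algebraic tool adapts the transvectants of classical invariant theory \cite{Olver}. Counting dimensions of an incidence set to prove generic injectivity is familiar from phase retrieval \cite{BCE}. The passage from equal moments to statistical lower bounds follows \cite{BNR,APS}.

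\subsection{Contributions}\label{sec:contrib}

All statements below concern generic structures and distributions, in the sense of Section~\ref{sec:problem}.
\begin{itemize}
\item \textbf{Three datasets suffice} (Theorem~\ref{thm:main}). For $d\ge d_0$, an absolute constant, three second moments truncated at degree $d$ determine the structure to degree $d$. No distribution is known or uniform, and neither a bandlimit nor radial independence is assumed. The algorithm is polynomial in $d$ after a fixed initialization. The proof uses no machine computation.
\item \textbf{Two do not} (Theorem~\ref{thm:two}). At every finite truncation degree, two second moments leave at least $\lceil d^2/4\rceil$ parameters of the degree-$d$ part free, even with known distributions.
\item \textbf{Mirror augmentation loses information.} In the even model, recovering degree $d$ from degree $d$ takes exactly five datasets for large $d$ (Theorem~\ref{thm:main} and Proposition~\ref{prop:four}).
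\item \textbf{Pooling changes the sample complexity} (Corollary~\ref{cor:sample}). For polynomial structures of fixed degree $d\ge d_0$, three separate datasets need $\omega(\sigma^4)$ images. After pooling, every estimator needs order $\sigma^6$.
\end{itemize}
The value of $d_0$ given by the proof is far beyond experimental sizes, so for unknown distributions the finite-degree statement is asymptotic. Uniqueness from untruncated moments does not depend on this value. When the three distributions are known, $d\ge109$ suffices (Proposition~\ref{prop:known}). We prove no bounds on condition numbers.

\section{Preliminaries}\label{sec:prelim}

\subsection{Representation of the structure}

Encode $\Phi$ by the polynomials
\[
p_k(u)=\int (u\cdot x)^k\,\Phi(x)\der x\ \in\ \cP_k,\qquad p_0=1 .
\]
Let $\Phi\lp d$ be the orthogonal projection of $\Phi$ onto the polynomials of degree at most $d$ on the ball. This is its three-dimensional Zernike expansion to order $d$, and it contains spherical harmonics up to degree $L=d$. Knowing $\Phi\lp d$ is equivalent to knowing $p_0,\dots,p_d$, and $\Phi\lp d\to\Phi$ in $L^2$.

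A change of variables gives, for $w\in\R^2$,
\begin{equation}\label{eq:slice}
\int (w\cdot y)^k I_R(y)\der y=p_k\big(R(w_1,w_2,0)\big).
\end{equation}
The image features $\langle I_R,y^\alpha\rangle$ with $|\alpha|\le d$ therefore depend only on $\Phi\lp d$, with no truncation error. Even noiseless features at known orientations could reveal no more than $\Phi\lp d$. There are about $d^2/2$ such features, comparable to the number of pixels in an image of side $d$.

\subsection{Representation of the viewing distributions}

We regard a density $\rho$ as the linear functional $\rho(f)=\int f\rho$, so that $\rho(1)=1$. Its restriction to $\cH_s$ is its \emph{level} $s$, and $\rho\lp s$ denotes the levels up to $s$. In the even model, the odd levels vanish.

An element $g=\pm S$ of $\OO(3)$, with $S\in\SO(3)$, acts on $\Phi$ and on the $p_k$ as on functions. It acts on distributions by $(g\rho)(f)=\rho(S^{-1}f)$. The joint action preserves the law of the images. This is the usual ambiguity of rotation and handedness.

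\subsection{Expressions for the moments}

The second moment is $m_2[\Phi,\rho]=\E[I_R\otimes I_R]$. Its truncation at degree $d$ is
\[
m_2\lp d[\Phi,\rho]=\Big(\E\big[\langle I_R,y^\alpha\rangle\langle I_R,y^\beta\rangle\big]\Big)_{|\alpha|,|\beta|\le d}.
\]
Since $\langle I_R,1\rangle=1$, this includes the first moments of the features.

For $p\in\cP_k$ and $q\in\cP_{k'}$, define
\[
p\big(R(\cos\varphi,\sin\varphi,0)\big)=\sum_{|n|\le k,\ n\equiv k}\hat p_n(R)e^{\ii n\varphi},
\qquad
[p,q]_n(Re_3)=\hat p_n(R)\,\hat q_{-n}(R).
\]
The product on the right is unchanged by in-plane rotation, so $[p,q]_n$ is a function on $S^2$. The bracket is $\SO(3)$-equivariant. Its values lie in $\cV_{k+k'}$, because $\cP_k\otimes\cP_{k'}$ contains no irreducible representation of higher degree. Directly from the definition,
\begin{equation}\label{eq:bracket}
[q,p]_n(v)=[p,q]_{-n}(v)=[p,q]_n(-v),\qquad \sum_n[p,q]_n=\cF(pq).
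\end{equation}
Put
\begin{equation}\label{eq:data}
M^n_{k,k'}(j)=\rho_j\big([p_k,p_{k'}]_n\big).
\end{equation}
In dataset $j$, the expected product of \eqref{eq:slice} at degrees $k,k'$ and unit vectors of angles $\varphi,\varphi'$ is $\sum_nM^n_{k,k'}(j)e^{\ii n(\varphi-\varphi')}$. Hence $m_2\lp d[\Phi,\rho_j]$ is linearly equivalent to the numbers \eqref{eq:data} with $|n|\le k'\le k\le d$ and $n\equiv k'\equiv k$. We call these the \emph{data of order $d$}.

Certain combinations of the brackets have lower degree, and their leading terms can be computed. To describe leading terms, let
\[
e(z)=\big(1-z^2,\ \ii(1+z^2),\ 2z\big),\qquad (\pi_sf)(z)=f(e(z))\quad\text{for } f\in\cP_s .
\]
The vectors $e(z)$ parametrize the conic $x\cdot x=0$. So $\pi_s$ has kernel $\cP_{s-2}$ and maps $\cH_s$ isomorphically onto $\CC[z]_{\le2s}$. We call $\pi_sf$ the \emph{symbol} of $f$.

\begin{lemma}\label{lem:tau}
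Let $k\equiv k'$, $0\le t\le\min\{k,k'\}$ and $s=k+k'-t$. There is a bilinear map
\[
\tau_t^{k,k'}=\sum_n c_n[\cdot,\cdot]_n:\ \cP_k\times\cP_{k'}\to\cP_s,
\]
with algebraic constants $c_n$ depending on $k,k',t$ and satisfying $c_{-n}=(-1)^tc_n$, which has the following properties.
\begin{enumerate}
\item[(a)] Let $p\in\cP_k\setminus\cP_{k-2}$ and $0\le2\nu\le k'$. The restriction of $q\mapsto\pi_s\tau_t^{k,k'}(p,q)$ to $\cH_{k'-2\nu}$ is zero if $2\nu>t$. It has rank at least $2k'+1-t-2\nu$ if $2\nu\le t$.
\item[(b)] Let $1\le m\le\min\{k,k'\}$ with $m\equiv k$, and let $p,q\in\cH_m$. Put $f=\pi_mp$ and $h=\pi_mq$. Then $\pi_s\tau_t^{k,k'}(p,q)$ is a nonzero constant times $fh$ if $s=2m$, and a nonzero constant times $f'h-fh'$ if $s=2m-1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:top}
The map $p\otimes q\mapsto[p,q]_k$ is an isomorphism from $\cH_k\otimes\cH_k$ to $\cV_{2k}$. It takes the symmetric tensors onto $\cP_{2k}$.
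\end{lemma}

Both lemmas are proved in Appendix~\ref{app:A}.

\subsection{Formal problem statement}\label{sec:problem}

Fix bases with rational coefficients for the spaces $\cH_\ell$. The \emph{parameters of order $d$} are the coordinates of $p_1,\dots,p_d$ and of the levels $1,\dots,2d$ of every $\rho_j$. In the even model the odd levels are omitted. The data of order $d$ are polynomials in these parameters, with coefficients in the field $\Qb$ of algebraic numbers. We also evaluate these polynomials at complex parameters.

A statement holds for tuples $(\Phi,\rho_1,\dots,\rho_J)$ that are \emph{generic at order $d$} if it holds outside the zero set of some nonzero polynomial in the parameters of order $d$. Genericity at every order is a countable list of such conditions. It holds almost surely for any random tuple whose parameters of each order have a joint density. It excludes special cases, such as molecules with an exact symmetry.

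\begin{problem}
Given $m_2\lp d[\Phi,\rho_j]$ for $j=1,\dots,J$, with all $\rho_j$ unknown, recover $\Phi\lp d$ up to $\OO(3)$.
\end{problem}

\section{Algorithm: Marching in the Degree}\label{sec:alg}

Let $J=3$ in the general model, or $J=5$ in the even model. The algorithm maintains the block
\[
\Theta_a=\big(p_1,\dots,p_a;\ \text{levels $1\le s\le1.98a$ of }\rho_1,\dots,\rho_J\big).
\]
Each \emph{stage} passes from $\Theta_a$ to $\Theta_b$, where $a<b\le1.02a$. The absolute constants $a_0<d_0$ are fixed in Section~\ref{sec:unique}.

\begin{algorithm}[ht]
\caption{Reconstruction from several second moments}\label{alg:main}
\DontPrintSemicolon
\KwIn{The data \eqref{eq:data} of order $d\ge d_0$.}
\KwResult{$\Theta_d$, and hence $\Phi\lp d$, up to $\OO(3)$.}
Find $\Theta_{a_0}$ from \eqref{eq:init} and set $a=a_0$.\;
\While{$a<d$}{
Set $b=\min\{d,\lfloor1.02a\rfloor\}$.\;
For $a<k\le b$, solve \eqref{eq:stepP} for $p_k$.\;
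For $1.98a<s\le1.98b$ in increasing order, solve \eqref{eq:stepR} for level $s$ of each $\rho_j$.\;
Set $a=b$.\;
}
\end{algorithm}

\subsection{Step 1: Initialization}

Let $\psi_1,\psi_2,\dots$ be a finite set of generators, with rational coefficients, for the $\OO(3)$-invariant polynomials in $\Theta_{a_0}$. Since the group is compact, they separate real orbits. We will prove that there are fixed rational functions $Q_i$ with
\begin{equation}\label{eq:init}
\psi_i(\Theta_{a_0})=Q_i(\text{data of order }d_0).
\end{equation}
The algorithm takes any real solution of this system.

\subsection{Step 2: Updating the structure}

For $a<k\le b$, consider the equations
\begin{equation}\label{eq:stepP}
\rho_j\big([p_k,p_{k'}]_n\big)=M^n_{k,k'}(j),\qquad k'\le0.95a,\quad k'\equiv k,\quad\text{all }n,j.
\end{equation}
They involve only levels up to $k+k'\le1.97a$. They are therefore linear in $p_k$, with coefficients determined by $\Theta_a$.

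\subsection{Step 3: Updating the distributions}

For $1.98a<s\le1.98b$, consider the equations
\begin{equation}\label{eq:stepR}
\rho_j\big(\tau^{k,k'}_{k+k'-s}(p_k,p_{k'})\big)=\sum_nc_nM^n_{k,k'}(j),
\qquad 0.995b<k'\le k\le b,\quad k\equiv k'\equiv\lceil s/2\rceil .
\end{equation}
The argument of $\rho_j$ lies in $\cP_s$. Once the lower levels are known, this is a linear system for level $s$.

The polynomials $p_k$ with $a<k\le0.995b$ are computed in a stage but not used in it. The uniqueness proof relies on this gap.

\subsection{Computational complexity}

Step 1 solves one polynomial system whose size does not depend on $d$. Steps 2 and 3 solve $O(d)$ linear systems in total, each with $O(d^2)$ rows and columns, in $O(d^7)$ arithmetic operations. The matrices are obtained by manipulating polynomials of degree $O(d)$ in a bounded number of variables, which also takes polynomially many operations.

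\section{Uniqueness Theorem}\label{sec:unique}

The following is the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $d_0$ such that the following hold for $J=3$ in the general model and for $J=5$ in the even model. Let $(\Phi,\rho_1,\dots,\rho_J)$ and $(\tilde\Phi,\tilde\rho_1,\dots,\tilde\rho_J)$ be two tuples in the model.
\begin{enumerate}
\item[(a)] Let $d\ge d_0$, and let the first tuple be generic at order $d$. If $m_2\lp d[\tilde\Phi,\tilde\rho_j]=m_2\lp d[\Phi,\rho_j]$ for all $j$, then there is $g\in\OO(3)$ with
\[
\tilde\Phi\lp d=g\Phi\lp d,\qquad \tilde\rho_j\lp d=g\rho_j\lp d\quad\text{for all }j .
\]
Algorithm~\ref{alg:main} recovers these truncations up to a common element of $\OO(3)$.
\item[(b)] Let the first tuple be generic at every order. If $m_2[\tilde\Phi,\tilde\rho_j]=m_2[\Phi,\rho_j]$ for all $j$, then there is $g\in\OO(3)$ with $\tilde\Phi=g\Phi$ and $\tilde\rho_j=g\rho_j$ for all $j$.
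\end{enumerate}
\end{theorem}

No genericity is required of the second tuple. The proof is at the end of this section. It uses five lemmas, which are proved in Appendix~\ref{app:B}. In the lemmas, all parameters are complex.

The first lemma is the rank estimate behind both Theorem~\ref{thm:main} and the impossibility result for two datasets.

\begin{lemma}\label{lem:rank}
Let $\ell\ge0$, and let $\Lambda$ be a finite set of pairs $(k',t)$ with $k'\equiv\ell$ and $0\le t\le\min\{\ell,k'\}$. Assume one of the following:
\begin{enumerate}
\item[(i)] $J=2$, in the general model;
\item[(ii)] $J=3$, in the general model, and $t\le k'-2$ throughout $\Lambda$;
\item[(iii)] $J=5$, in the even model, and $t$ is even with $t\le k'-2$ throughout $\Lambda$.
\end{enumerate}
Then, for generic $q_{k'}\in\cP_{k'}$ and generic $\rho_1,\dots,\rho_J$, the set
\[
\big\{p\in\cP_\ell\setminus\cP_{\ell-2}:\ \rho_j\big(\tau_t^{\ell,k'}(p,q_{k'})\big)=0\text{ for all }(k',t)\in\Lambda\text{ and all }j\big\}
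\]
is empty or has dimension at most $\binom{\ell+2}{2}-J|\Lambda|$.
\end{lemma}

The next two lemmas justify Steps 2 and 3.

\begin{lemma}\label{lem:P}
Put $\lambda=3$ for $J=3$ in the general model, and $\lambda=5/2$ for $J=5$ in the even model. Suppose that $0\le r<k$, $r\equiv k$ and $\lambda\lfloor r^2/4\rfloor\ge\binom{k+2}{2}$. For generic parameters, the linear map
\[
\cP_k\ni p\ \mapsto\ \big(\rho_j([p,p_{k'}]_n):\ k'\le r,\ k'\equiv k,\ \text{all }n,j\big)
\]
is injective.
\end{lemma}

\begin{lemma}\label{lem:R}
Let $s\in\{2m-1,2m\}$. Let $W\subset[m,2m-1]$ be a set of at least $4\sqrt{2m}+2$ integers with the parity of $m$. For generic $(p_k)_{k\in W}$, the functions $\tau^{k,k'}_{k+k'-s}(p_k,p_{k'})$, with $k'\le k$ in $W$, span $\cP_s$ modulo $\cP_{s-2}$.
\end{lemma}

The last two lemmas concern the symmetric bilinear forms on $\cP_k$ given by
\[
S_{n,j}(p,q)=\tfrac12\rho_j\big([p,q]_n+[q,p]_n\big),\qquad G(p,q)=\sum_nS_{n,1}(p,q)=\rho_1(\cF(pq)).
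\]
They hold in both models, for $J\ge3$.

\begin{lemma}\label{lem:iso}
Let $k\ge1$ and let the $\rho_j$ be generic. Then $G$ is nondegenerate, the radical of $S_{k,1}$ is $\cP_{k-2}$, and the only linear maps of $\cP_k$ that preserve all the forms $S_{n,j}$ are $\pm\mathrm{id}$.
\end{lemma}

We say that a vector or linear map is \emph{over} a subfield $E\subset\CC$ if its coordinates lie in $E$. Algebraic independence is over $\Qb$ unless another field is named. A point with algebraically independent coordinates satisfies every generic rank condition above, because the relevant minors have coefficients in $\Qb$.

\begin{lemma}\label{lem:rigid}
Let $k\ge2$, and let the $\rho_j$ have algebraically independent coordinates. Let $E\supset\Qb$ be a field that contains the levels of $\rho_1$ below $2k$, and over which the coordinates of level $2k$ of $\rho_1$ are algebraically independent. Suppose that $T:\cP_k\to\cP_k$ is a linear map over $E$, and that linear functionals $\tilde\rho_j$ with $\tilde\rho_j(1)=1$ satisfy
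\[
\tilde\rho_j\big([Tp,Tp]_n\big)=\rho_j\big([p,p]_n\big)\qquad\text{for all }p\in\cP_k\text{ and all }n,j.
\]
Then there is $g\in\SO(3,\CC)$ such that $T$ is plus or minus the action of $g$, and $\tilde\rho_j=g\rho_j$ on $\cP_{2k}$ for all $j$.
\end{lemma}

The idea of the main proof is as follows. A second solution is determined by its initial block, so it has only boundedly many degrees of freedom. It therefore cannot be tailored to every $p_k$. At some degree $k$ it must match the moments for \emph{all} values of $p_k$, and Lemma~\ref{lem:rigid} then applies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1: the linear steps.}
Fix $a_0\ge200$ so large that, whenever $a_0\le a<b\le1.02a$,
\[
\tfrac52\big\lfloor(0.95a-2)^2/4\big\rfloor\ge\tbinom{b+2}{2}
\qquad\text{and}\qquad
0.0025b-1\ge4\sqrt{2b}+2 .
\]
This is possible because $\frac58(0.95)^2>\frac12(1.02)^2$. Apply Lemma~\ref{lem:P} with the largest $r\le0.95a$ of the parity of $k$. Apply Lemma~\ref{lem:R} with $m=\lceil s/2\rceil$, noting that $m\le0.995b$ and $b\le2m-1$. It follows that, in every stage, the systems \eqref{eq:stepP} and \eqref{eq:stepR} generically have full column rank.

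\medskip\noindent
\emph{Part 2: two algebraically independent solutions.}
Let $C$ be the number of coordinates of $\Theta_{a_0}$, and set
\[
a=800(C+1),\qquad d_0=b=1.02a .
\]
Let $\theta$ and $\tilde\theta$ be complex parameter vectors of order $d_0$ with the same data. Assume that each of them has algebraically independent coordinates. We claim that
\begin{equation}\label{eq:claim}
\tilde\Theta_a=g\Theta_a\quad\text{for some }g\in\OO(3,\CC).
\end{equation}

Run the stages from $a_0$ up to $a$, starting at $\tilde\Theta_{a_0}$. All systems have full column rank, so the result is $\tilde\Theta_a$. The right-hand sides used are polynomials in $\Theta_a$, since they involve only degrees up to $a$ and levels up to $1.98a$. Thus $\tilde\Theta_a$ is over $\Qb(\tilde\Theta_{a_0},\Theta_a)$.

Let $E$ be the field generated over $\Qb$ by $\tilde\Theta_{a_0}$ and the following coordinates of $\theta$:
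\begin{equation}\label{eq:gens}
p_k\ \text{ for }k\le a\text{ or }0.995b<k\le b,\qquad\text{and the levels }s\le2a\text{ of all }\rho_j .
\end{equation}
Let $E_s$ be obtained from $E$ by adjoining the levels up to $s$ of all $\rho_j$.

Now consider the stage from $a$ to $b$. The coefficient matrices of \eqref{eq:stepP} for $\theta$ and for $\tilde\theta$ are both over $E$, and the right-hand sides agree. Taking a left inverse of the second matrix gives
\begin{equation}\label{eq:Tk}
\tilde p_k=T_kp_k\qquad(a<k\le b),
\end{equation}
where $T_k$ is a linear map over $E$. In particular, $\tilde p_k$ is over $E$ for $0.995b<k\le b$. These are the only degrees used in \eqref{eq:stepR}, whose right-hand side at level $s$ lies in $E_s$. By induction on $s$,
\begin{equation}\label{eq:levels}
\text{the levels up to $s$ of all $\tilde\rho_j$ are over }E_s\qquad(s\le1.98b).
\end{equation}

For $a<k\le1.005a$, let $\xi_k$ consist of $p_k$ and the levels $2k-1$ and $2k$ of all $\rho_j$. None of these coordinates appears in \eqref{eq:gens}, because $1.005a<0.995b$. The field $E$ has only $C$ generators besides \eqref{eq:gens}. Hence the transcendence degree of all the $\xi_k$ over $E$ falls short of their number of coordinates by at most $C$.

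Split the $4(C+1)$ indices $k$ into $C+1$ consecutive groups of four. Transcendence degree is additive in towers. So for some group $\mathcal K=\{k_0,\dots,k_0+3\}$, the coordinates of $(\xi_k)_{k\in\mathcal K}$ are algebraically independent over the field generated by $E$ and the earlier groups. That field contains $E_{2k_0-2}$.

In particular, the coordinates of $(p_k)_{k\in\mathcal K}$ are algebraically independent over $E_{2k_0+6}$. Since $2k_0+6\le2.01a\le1.98b$, statement \eqref{eq:levels} applies with $s=2k_0+6$. Substitute \eqref{eq:Tk} into the equality of the data for the pairs of degrees below. This gives polynomial equations in $(p_k)_{k\in\mathcal K}$ with coefficients in $E_{2k_0+6}$, which must therefore hold identically. For all $k\in\mathcal K$ and all $n,j$, we obtain
\begin{align}
\tilde\rho_j([T_kp,T_kp]_n)&=\rho_j([p,p]_n)&&(p\in\cP_k),\label{eq:R1}\\
\tilde\rho_j([T_kp,\tilde p_{k'}]_n)&=\rho_j([p,p_{k'}]_n)&&(p\in\cP_k,\ k'\le a,\ k'\equiv k),\label{eq:R2}\\
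\tilde\rho_j([T_{k_0}p,T_{k_0+2}q]_n)&=\rho_j([p,q]_n)&&(p\in\cP_{k_0},\ q\in\cP_{k_0+2}).\label{eq:R3}
\end{align}

For $k\in\mathcal K$, level $2k$ of $\rho_1$ is algebraically independent over $E_{2k-1}$. Lemma~\ref{lem:rigid} and \eqref{eq:R1} give signs $\varepsilon_k$ and elements $g_k\in\SO(3,\CC)$ such that $T_kp=\varepsilon_k\,g_kp$ and $\tilde\rho_j=g_k\rho_j$ on $\cP_{2k}$. A rotation fixing all $\rho_j$ on $\cP_2$ preserves the forms $S_{n,j}$ on $\cP_1$, so it is the identity by Lemma~\ref{lem:iso}. Therefore all the $g_k$ equal one rotation $g$.

Sum \eqref{eq:R2} over $n$, with $j=1$. By \eqref{eq:bracket}, this gives
\[
G(p,\varepsilon_kg^{-1}\tilde p_{k'})=G(p,p_{k'})\qquad\text{for all }p\in\cP_k .
\]
As $G$ is nondegenerate, $\tilde p_{k'}=\varepsilon_k\,gp_{k'}$ for all $k'\le a$ with $k'\equiv k$. Thus $\varepsilon_k$ depends only on the parity of $k$. It equals $1$ for even $k$, because $\tilde p_0=p_0=1$.

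Finally, take $p,q\in\cH_{k_0}$ and $n=k_0$ in \eqref{eq:R3}. By Lemma~\ref{lem:top}, $\tilde\rho_j=g\rho_j$ on all of $\cV_{2k_0}$. Replacing the matrix $g$ by $-g$ if the sign for odd degrees is $-1$, we obtain \eqref{eq:claim}.

\medskip\noindent
\emph{Part 3: arbitrary second solutions.}
Keep $\theta$ as in Part 2, and let $K$ be the field generated over $\Qb$ by its data of order $d_0$. Let $\alpha$ be any automorphism of $\CC$ that fixes $K$. Then $\tilde\theta=\alpha(\theta)$ has the same data as $\theta$, and its coordinates are algebraically independent. The $\psi_i$ are also invariant under $\OO(3,\CC)$, in which $\OO(3)$ is Zariski dense. So \eqref{eq:claim} shows that $\alpha$ fixes each $\psi_i(\Theta_{a_0})$.

A complex number fixed by all automorphisms of $\CC$ over a countable subfield belongs to that subfield. Hence $\psi_i(\Theta_{a_0})\in K$. Writing $\mathbf M(\theta)$ for the data of order $d_0$, there are polynomials $A_i,B_i$ over $\Qb$ with
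\[
\psi_i(\Theta_{a_0})\,B_i(\mathbf M(\theta))=A_i(\mathbf M(\theta)),\qquad B_i(\mathbf M(\theta))\ne0 .
\]
Because the coordinates of $\theta$ are algebraically independent, the equality is a polynomial identity. It holds at \emph{every} parameter vector. This proves \eqref{eq:init} with $Q_i=A_i/B_i$.

Now take a real tuple at which all $B_i(\mathbf M)$ are nonzero and all linear systems of Algorithm~\ref{alg:main} have full column rank. These conditions are generic at order $d$, and they are invariant under $\OO(3)$. Any real tuple with the same data has the same values $\psi_i$. After applying an element of $\OO(3)$, it therefore has the same block $\Theta_{a_0}$. Stage by stage, the two tuples then solve the same linear systems, so they have the same $\Theta_d$. The same reasoning shows that the algorithm is correct. This proves (a).

For (b), the sets of $g\in\OO(3)$ that satisfy the conclusion of (a) at degree $d$ are nonempty, compact and decreasing in $d$. Any $g$ in their intersection works, since polynomials are dense in $L^2$ of the ball and in $C(S^2)$.
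\end{proof}

\section{Sharpness and Sample Complexity}\label{sec:sharp}

One might hope that two datasets would still determine a coarse version of the structure if the images were used to much higher degree. The next theorem rules this out. The proofs for this section are in Appendix~\ref{app:C}.

\begin{theorem}\label{thm:two}
Let $D\ge d\ge1$, and let $(\Phi,\rho_1,\rho_2)$ be generic at order $D$ in the general model. There is a smooth family of structures $\Phi_u$, indexed by a neighborhood of $0$ in $\R^{\lceil d^2/4\rceil}$, such that:
\begin{enumerate}
\item[(a)] $\Phi_0=\Phi$, and $\Phi_u-\Phi$ is a polynomial of degree at most $D$ on the ball;
\item[(b)] $m_2\lp D[\Phi_u,\rho_j]=m_2\lp D[\Phi,\rho_j]$ for $j=1,2$;
\item[(c)] the map $u\mapsto\Phi_u\lp d$ is an embedding.
\end{enumerate}
Since $\dim\OO(3)=3$, the two truncated moments do not determine $\Phi\lp4$ up to $\OO(3)$, however large $D$ is.
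\end{theorem}

\begin{remark}
If $\Phi$ is a polynomial of degree at most $D$, then (b) implies equality of the untruncated moments; see Appendix~\ref{app:sample}. This is consistent with \cite{KMSX}, because the radial functions of such a structure are linearly dependent. For a non-polynomial structure, the theorem does not exclude uniqueness from all infinitely many degrees of one or two datasets.
\end{remark}

The distributions in Theorem~\ref{thm:two} may be known. In that setting, a third dataset restores uniqueness at a moderate degree.

\begin{proposition}\label{prop:known}
Let $d\ge109$, and let $(\Phi,\rho_1,\rho_2,\rho_3)$ be generic at order $d$ in the general model. If $m_2\lp d[\tilde\Phi,\rho_j]=m_2\lp d[\Phi,\rho_j]$ for $j=1,2,3$, then $\tilde\Phi\lp d$ equals $\Phi\lp d$ or its inversion through the origin.
\end{proposition}

The number five in the even model is also optimal.

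\begin{proposition}\label{prop:four}
Let $d$ be sufficiently large. Let $(\Phi,\rho_1,\dots,\rho_4)$ be generic at order $d$ in the even model, with densities bounded away from zero. If the distributions are unknown, the four moments $m_2\lp d[\Phi,\rho_j]$ do not determine $\Phi\lp d$ up to $\OO(3)$.
\end{proposition}

Finally, we compare keeping datasets apart with merging them. By a \emph{pooled} sample we mean independent unlabeled images with viewing density $(\rho_1+\rho_2+\rho_3)/3$.

\begin{corollary}\label{cor:sample}
Fix $d$ and a tuple $(\Phi,\rho_1,\rho_2,\rho_3)$ that is generic at order $d$ in the general model. Let $\sigma\to\infty$.
\begin{enumerate}
\item[(a)] Let $d\ge d_0$. From $N$ images in each of the three datasets, with unknown distributions, $\Phi\lp d$ can be estimated consistently up to $\OO(3)$ whenever $N/\sigma^4\to\infty$.
\item[(b)] Let $d\ge4$, and let $\Phi$ be a polynomial of degree at most $d$ on the ball. Suppose that one observes $3N$ pooled images, or else $N$ images from each of two of the datasets. There is a polynomial structure $\tilde\Phi$ of degree at most $d$, with $\tilde\Phi\lp4\notin\OO(3)\Phi\lp4$, such that the total variation distance between the laws of the samples under $\Phi$ and $\tilde\Phi$ tends to zero whenever $N/\sigma^6\to0$. The viewing distributions are the same under both laws.
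\end{enumerate}
\end{corollary}

Part (b) constrains every estimator, including maximum likelihood and Bayesian estimators that are given the correct orientation prior.

\section{Conclusion}\label{sec:concl}

For generic structures and generic in-plane uniform viewing distributions, three datasets are necessary and sufficient for truncated second moments to recover a structure to the degree of the truncation, once that degree is large. The extra datasets take the place of the uniformity, bandlimit and radial independence assumed in \cite{KMSX}.

Several questions remain. The first is the true size of $d_0$ for unknown distributions, together with a practical initialization. The second is conditioning: our proof uses high harmonics of the viewing distributions, and these are small when the distributions are smooth. It would also be useful to know how many datasets are needed for symmetric molecules, for mixtures of conformations, and in the presence of unknown shifts.

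\appendix

\section{Proofs for Section~\ref{sec:prelim}}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:tau}}

\emph{Construction.} Regard $p$ and $q$ as homogeneous of degrees $k$ and $k'$, and put $\Omega_v=v\cdot(\nabla_x\times\nabla_y)$. Define $\tau_t^{k,k'}(p,q)(v)$ to be the mean of
\begin{equation}\label{eq:omega}
\Omega_v^t\big[p(x)q(y)\big]\Big|_{y=x}
\end{equation}
over the unit vectors $x$ perpendicular to $v$.

In a frame $R$ with $Re_3=v$, we have $\Omega_v=\partial_{x_1}\partial_{y_2}-\partial_{x_2}\partial_{y_1}$. So the mean is a fixed combination of the products $\hat p_n(R)\hat q_{n'}(R)$, with coefficients in $\mathbb Q(\ii)$. Invariance under rotations of the plane leaves only the terms with $n'=-n$. A reflection of the plane exchanges $n$ and $-n$ and changes the sign of $\Omega_v$. Hence $c_{-n}=(-1)^tc_n$.

\emph{The symbol.} Write \eqref{eq:omega} as $\sum_{|\alpha|=t}v^\alpha f_\alpha(x)$, where each $f_\alpha$ is homogeneous of even degree $\mu=k+k'-2t$. Then
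\[
\tau_t^{k,k'}(p,q)=\sum_\alpha v^\alpha\,\cF f_\alpha\in\cP_s .
\]
Moreover $\cF f_\alpha-P_\mu(0)f_\alpha\in\cP_{\mu-2}$. So the symbol is $P_\mu(0)\ne0$ times the value of \eqref{eq:omega} at $x=v=e(z)$.

Write $e=e(z)$ and $e'=e'(z)$. Direct calculation gives
\[
e\times e'=2\ii e,\qquad (e+\epsilon e')\cdot(e+\epsilon e')=4\epsilon^2,\qquad e(u)\cdot e(z)=-2(z-u)^2 .
\]
By the first identity,
\[
2\ii\,\Omega_e=(e\cdot\nabla_x)(e'\cdot\nabla_y)-(e'\cdot\nabla_x)(e\cdot\nabla_y).
\]
Let $D_ip$ be the coefficient of $\epsilon^i$ in $p(e+\epsilon e')$. For $f$ homogeneous of degree $r\ge i$, Euler's identity gives $((e\cdot\nabla)^if)(e)=\frac{r!}{(r-i)!}f(e)$. Expanding $\Omega_e^t$ by the binomial theorem and using $t\le\min\{k,k'\}$, we get
\begin{equation}\label{eq:symbol}
\pi_s\tau_t^{k,k'}(p,q)=\sum_{i=0}^t\gamma_i\,D_{t-i}p\;D_iq,\qquad\text{with all constants }\gamma_i\ne0 .
\end{equation}

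Suppose that $q\in\cH_m$, where $m=k'-2\nu$. Its representative of degree $k'$ contains the factor $(x\cdot x)^\nu$. We claim that
\begin{equation}\label{eq:Di}
D_iq=0\quad(i<2\nu),\qquad D_iq=\beta_i\,\partial_z^{\,i-2\nu}\pi_mq\quad(2\nu\le i\le k'),
\end{equation}
with nonzero constants $\beta_i$ that do not depend on $q$. It suffices to check this on the harmonics $(e(u)\cdot x)^m$, which span $\cH_m$. For these, $\pi_mq=(-2)^m(z-u)^{2m}$, and the representative of degree $k'$ takes at $e+\epsilon e'$ the value
\[
(4\epsilon^2)^\nu(-2)^m\big((z-u)^2+2\epsilon(z-u)\big)^m .
\]
Comparing coefficients of $\epsilon$ proves \eqref{eq:Di}.

\emph{Part (a).} If $2\nu>t$, every term of \eqref{eq:symbol} vanishes. Otherwise \eqref{eq:symbol} is a linear differential operator of order $t-2\nu$ applied to $\pi_mq$. Its leading coefficient is a nonzero multiple of $\pi_kp\ne0$. Its kernel has dimension at most $t-2\nu$, so its rank is at least $2m+1-(t-2\nu)=2k'+1-t-2\nu$.

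\emph{Part (b).} By \eqref{eq:Di}, a term of \eqref{eq:symbol} survives only if $t-i\ge k-m$ and $i\ge k'-m$. If $s=2m$, there is one such term, and it is a nonzero constant times $fh$. If $s=2m-1$, there are two, and their sum is $\alpha f'h+\beta fh'$ with nonzero constants $\alpha,\beta$. For $f=h=z^{2m}$ this sum must have degree at most $2s=4m-2$, which forces $\beta=-\alpha$. \qed

\subsection{Proof of Lemma~\ref{lem:top}}

With $\zeta=R(1,-\ii,0)$, we have $[p,q]_k(Re_3)=4^{-k}p(\zeta)q(\bar\zeta)$. Every $e(z)$ is a positive multiple of such a $\zeta$, because its real and imaginary parts are orthogonal and of equal length. So an element $\sum_ip_i\otimes q_i$ of the kernel satisfies
\[
\sum_ip_i(e(z))\,q_i\big(\overline{e(z)}\big)=0\qquad\text{for all }z\in\CC .
\]
Both substitutions are injective on $\cH_k$, and the monomials $z^\alpha\bar z^\beta$ are linearly independent. Hence the tensor is zero. Both spaces have dimension $(2k+1)^2$, so the map is an isomorphism. By \eqref{eq:bracket}, symmetric tensors correspond to even functions. \qed

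\section{Proofs for Section~\ref{sec:unique}}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:rank}}

The equations are homogeneous in each $\rho_j$ and each $q_{k'}$, so normalizations can be ignored. We let $\rho_j$ range over all linear functionals on a sufficiently large $\cV_s$, or on its even part in case (iii). We restrict to the open set where $q_{k'}\notin\cP_{k'-2}$ for all $k'$.

It suffices to prove that, for each fixed $p\in\cP_\ell\setminus\cP_{\ell-2}$, the solutions $(q,\rho)$ form a set of codimension at least $J|\Lambda|$. Indeed, the set of all solutions $(p,q,\rho)$ then has codimension at least $J|\Lambda|$. The lemma follows from the theorem on dimensions of fibers, applied to the projection onto $(q,\rho)$.

Fix $p$. The function $\tau_t^{\ell,k'}(p,q_{k'})$ lies in $\cP_s$, where $s=\ell+k'-t$. The pairs with smaller $k'$ and the same $s$ are $(k'-2i,t-2i)$ for $1\le i\le t/2$. Say that $(k',t)\in\Lambda$ \emph{fails} if its symbol lies in the span of the symbols of those earlier pairs that belong to $\Lambda$. This span has dimension at most $\lfloor t/2\rfloor$. Let $Z_{k'}$ be the set of $t$ for which $(k',t)$ fails. By Lemma~\ref{lem:tau}(a), $0\notin Z_{k'}$.

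Fix all $q_{k''}$ with $k''<k'$, and fix a nonempty set $Z$ of positive integers $t$ with $(k',t)\in\Lambda$. The requirement $Z\subset Z_{k'}$ is a system of linear conditions on $q_{k'}$. We claim that its rank is at least $J|Z|$.

Let $t_1=\min Z$. By Lemma~\ref{lem:tau}(a), the condition at $t_1$, restricted to $\cH_{k'}$, has rank at least
\[
r_1=2k'+1-t_1-\lfloor t_1/2\rfloor\ \ge\ 2(k'-t_1+1)\ \ge\ 2|Z| .
\]
This proves the claim in case (i). In cases (ii) and (iii) we have $t_1\le k'-2$, so $r_1\ge6$. This is enough if $Z\subset\{t_1,t_1+1\}$, since then $J|Z|\le6$.

Otherwise let $t_2$ be the least element of $Z$ with $t_2\ge t_1+2$. Choose $\nu$ with $2\nu\in\{t_1+1,t_1+2\}$. The condition at $t_1$ does not involve the component of $q_{k'}$ in $\cH_{k'-2\nu}$. On that component, the condition at $t_2$ has rank at least
\[
r_2=2k'+1-t_2-2\nu-\lfloor t_2/2\rfloor .
\]
By block triangularity, the total rank is at least
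\[
r_1+r_2\ \ge\ 4k'-\tfrac52t_1-\tfrac32t_2\ \ge\ 4(k'-t_2)+5 .
\]
In case (ii), $|Z|\le k'-t_2+1$. In case (iii), $|Z|\le(k'-t_2)/2+1$. In both cases the last bound exceeds $J|Z|$, which proves the claim.

Choosing the $q_{k'}$ in increasing order of $k'$, we conclude that the tuples $q$ with a prescribed pattern $(Z_{k'})$ form a constructible set of codimension at least $J\sum|Z_{k'}|$. For such a tuple, the functions attached to the non-failing pairs are linearly independent, because their symbols are independent for each $s$. They impose $J\big(|\Lambda|-\sum|Z_{k'}|\big)$ independent linear conditions on $(\rho_1,\dots,\rho_J)$. The two codimensions add up to at least $J|\Lambda|$. There are finitely many patterns, so the proof is complete. \qed

\subsection{Proof of Lemma~\ref{lem:P}}

Fix $\ell\le k$ with $\ell\equiv k$. Let $\Lambda$ consist of the pairs with $2\le k'\le r$, $k'\equiv k$ and $0\le t\le\min\{\ell,k'-2\}$. In the even model keep only the even values of $t$, which are at least half of them. Then
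\[
J|\Lambda|\ \ge\ \lambda\sum_{k'}\min\{\ell+1,k'-1\}
\ \ge\ \lambda\,\frac{\ell+1}{k+1}\sum_{k'}(k'-1)
\ =\ \lambda\,\frac{\ell+1}{k+1}\Big\lfloor\frac{r^2}4\Big\rfloor
\ \ge\ \binom{\ell+2}2 .
\]
The set in Lemma~\ref{lem:rank} is thus generically empty or finite. It is closed under multiplication by nonzero scalars, so it is empty. Each $\tau_t^{\ell,k'}$ is a combination of brackets, so any nonzero element of the kernel would belong to this set for some $\ell$. \qed

\subsection{Proof of Lemma~\ref{lem:R}}

Spanning is a Zariski-open condition, so one example suffices. Put $r=\lceil\sqrt{2m}\rceil$ and
\[
A_0=\{0,\dots,r-1\}\cup(r\mathbb Z\cap[0,2m]),\qquad A=A_0\cup(2m-A_0).
\]
Then $|A|\le4\sqrt{2m}+2$. Division by $r$ with remainder writes every integer in $[1,2m]$ as a sum of two distinct elements of $A_0$. By symmetry, every integer in $[1,4m-1]$ is a sum of two distinct elements of $A$.

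Choose the $p_k$ in $\cH_m\subset\cP_k$ so that the polynomials $\pi_mp_k$, for $k\in W$, include $z^\alpha$ for every $\alpha\in A$. Apply Lemma~\ref{lem:tau}(b). For $s=2m$ we obtain the symbols $z^{\alpha+\beta}$ with $\alpha,\beta\in A$, up to nonzero factors. These include $z^0$ and $z^{4m}$. For $s=2m-1$ we obtain the symbols $(\alpha-\beta)z^{\alpha+\beta-1}$. In both cases they span $\CC[z]_{\le2s}$. \qed

\subsection{Proof of Lemma~\ref{lem:iso}}

The radical of $S_{k,1}$ always contains $\cP_{k-2}$. If $\rho_1$ is uniform, then $G(p,q)$ is the mean of $pq$ over the sphere. Also $S_{\ell,1}$ is then positive definite on real harmonics of degree $\ell$, since $[p,p]_\ell=|\hat p_\ell|^2$ is nonzero for $p\neq0$ by Lemma~\ref{lem:top}. The first two assertions therefore hold for uniform $\rho_1$, and hence generically.

Define operators $A_{n,j}$ by $G(A_{n,j}p,q)=S_{n,j}(p,q)$. A map that preserves all the forms also preserves $G$, and it commutes with all $A_{n,j}$. So it suffices to show that only scalars commute with these operators. This is an open rank condition, and we verify it with $\rho_1$ uniform and $\rho_2,\rho_3$ generic.

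By Schur's lemma, $A_{n,1}$ is a scalar on each summand $\cH_\ell$ of $\cP_k$. For $n\ge0$, this scalar is zero if $\ell<n$ and nonzero if $\ell=n$. The span of the $A_{n,1}$ thus contains the projection onto each $\cH_\ell$, and any commuting operator is block diagonal.

Its block on $\cH_\ell$ commutes with the compressions of $A_{\ell,2}$ and $A_{\ell,3}$ to $\cH_\ell$. By Lemma~\ref{lem:top}, these are, up to scale, two generic symmetric matrices. Hence the block is a scalar. Finally, $\cF(pq)\ne0$ for nonzero $p\in\cH_\ell$ and $q\in\cH_{\ell+2}$. So $\sum_nA_{n,2}$ has a nonzero block between any two consecutive summands, and all the scalars agree. \qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Let $\tilde S_{n,j}$ be the forms attached to $\tilde\rho_j$. Polarization gives $\tilde S_{n,j}(Tp,Tq)=S_{n,j}(p,q)$, and summing over $n$ gives
\begin{equation}\label{eq:hankel}
\tilde\rho_1\big(\cF((Tp)(Tq))\big)=\rho_1\big(\cF(pq)\big).
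\end{equation}
By Lemma~\ref{lem:iso}, $T$ is invertible. Also $T^{-1}\cP_{k-2}$ lies in the radical of $S_{k,1}$, so $T$ preserves $\cP_{k-2}$.

Let $u_1,\dots,u_4$ be monomials of degree $k$ with $u_1u_2=u_3u_4$, and put
\[
f=(T^{-1}u_1)(T^{-1}u_2)-(T^{-1}u_3)(T^{-1}u_4)\in\cP_{2k}.
\]
This polynomial is over $E$, and \eqref{eq:hankel} gives $\rho_1(\cF f)=0$. That is an affine relation over $E$ among the coordinates of level $2k$ of $\rho_1$, so it must be trivial. Hence the $\cH_{2k}$ component of $\cF f$ vanishes, and so does that of $f$. The surjection
\[
\phi=\pi_kT^{-1}:\cP_k\to\CC[z]_{\le2k}
\]
therefore satisfies $\phi(u_1)\phi(u_2)=\phi(u_3)\phi(u_4)$ for all such monomials.

These are the defining equations of the Veronese surface: a nonzero solution over a field is a multiple of evaluation at a point over that field \cite[Lecture 2]{Harris}. Applying this over $\CC(z)$, we obtain
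\[
\phi(p)=w(z)\,p(\gamma(z)),
\]
where $w\in\CC(z)$ and $\gamma=(\gamma_1,\gamma_2,\gamma_3)$ is a triple of polynomials with no common factor.

All $w\gamma_i^k$ are polynomials, so $w$ is a polynomial. Since $1$ lies in the image of $\phi$, $w$ is constant. The largest degree in the image is $2k$, so $\max_i\deg\gamma_i=2$. The $\gamma_i$ are linearly independent, since otherwise the image would have dimension at most $k+1$. Thus $\gamma(z)=Ae(z)$ for an invertible matrix $A$.

Because $\phi$ vanishes on the multiples of $x\cdot x$, we have $\gamma\cdot\gamma=0$. So $A$ preserves the cone $x\cdot x=0$, and it is a scalar multiple of some $g\in\SO(3,\CC)$. It follows that, for some $c\ne0$,
\[
Tp-c\,gp\in\cP_{k-2}\qquad\text{for all }p\in\cP_k .
\]

The bracket with $n=k$ vanishes when either argument lies in $\cP_{k-2}$. Equivariance of the brackets extends to $\SO(3,\CC)$ by Zariski density. The hypothesis with $n=k$ therefore reads
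\[
c^2\,\tilde\rho_j\big(g[p,p]_k\big)=\rho_j\big([p,p]_k\big).
\]
By Lemma~\ref{lem:top}, $c^2\tilde\rho_j=g\rho_j$ on $\cP_{2k}$. Evaluating on the constant function gives $c^2=1$. The forms $S_{n,j}$ depend only on the restriction of $\rho_j$ to $\cP_{2k}$, so $g^{-1}T$ preserves all of them. By Lemma~\ref{lem:iso}, $g^{-1}T=\pm\mathrm{id}$. \qed

\section{Proofs for Section~\ref{sec:sharp}}\label{app:C}

\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}

Keep $\rho_1$ and $\rho_2$ fixed. For real parameters, $M^{-n}_{k,k'}=\overline{M^n_{k,k'}}$ and $M^n_{k,k}$ is real. So the data of one dataset whose larger degree equals $k\ge1$ amount to
\[
\kappa_k=\sum_{k'<k,\ k'\equiv k}(k'+1)+\lfloor k/2\rfloor+1=\lfloor k^2/4\rfloor+\lfloor k/2\rfloor+1
\]
real numbers. Put
\[
\delta_k=\binom{k+2}2-2\kappa_k=
\begin{cases}k/2-1,&k\text{ even},\\ (k+1)/2,&k\text{ odd},\end{cases}
\qquad\text{so that}\qquad\sum_{k=1}^d\delta_k=\lceil d^2/4\rceil .
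\]

The Jacobian of the data with respect to $(p_1,\dots,p_D)$ is block triangular. Its $k$th diagonal block has $2\kappa_k$ rows and $\binom{k+2}2$ columns. We show that its kernel generically has dimension at most $\delta_k$, so that the block is surjective.

An element $p$ of the complexified kernel satisfies, for all $n$ and $j$,
\[
\rho_j([p,p_{k'}]_n)=0\quad(k'<k),\qquad \rho_j\big([p,p_k]_n+[p,p_k]_{-n}\big)=0 .
\]
The equation with $k'=0$ excludes nonzero constants. Suppose that $p\in\cP_\ell\setminus\cP_{\ell-2}$, with $1\le\ell\le k$ and $\ell\equiv k$. Then $p$ satisfies the equations of Lemma~\ref{lem:rank}(i), where $\Lambda$ consists of all admissible pairs with $k'<k$, together with the pairs $(k,t)$ for even $t\le\ell$. Here $|\Lambda|\ge\kappa_\ell$. These $p$ therefore form a set of dimension at most $\delta_\ell\le\delta_k$, as required.

All diagonal blocks are thus surjective. By the implicit function theorem, the real $(p_1,\dots,p_D)$ with the given data form a manifold near the true point, whose tangent space is the kernel of the Jacobian. By surjectivity of the blocks with $k>d$, this kernel projects onto the kernel of the Jacobian of order $d$, which has dimension $\lceil d^2/4\rceil$. Choose a submanifold of that dimension through the true point on which the projection is an embedding. Each of its points is realized by adding to $\Phi$ a unique polynomial of degree at most $D$ with integral zero. \qed

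\subsection{Proof of Proposition~\ref{prop:known}}

For $k\ge18$ we have $3\lfloor(k-2)^2/4\rfloor\ge\binom{k+2}2$. By Lemma~\ref{lem:P}, each such $p_k$ is generically determined by a linear system built from the distributions and the lower $p_{k'}$ of the same parity.

Let $\theta$ and $\tilde\theta$ each have algebraically independent coordinates, with the same distributions and the same data of order $109$. Consider only degrees of one fixed parity. Let $E^0$ be generated over $\Qb$ by the distributions and the $p_k$ with $k\le17$, and let $E=E^0(\tilde p_k:k\le17)$.

The tuple $(\tilde p_k)_{k\le17}$ solves the equations of order $17$ for the first two datasets, and these have coefficients in $E^0$. By Appendix~\ref{app:two}, the kernel of their Jacobian at this solution has dimension $\sum\delta_k$. This sum is $28$ for even degrees and $45$ for odd degrees. Hence $E$ has transcendence degree at most $45$ over $E^0$.

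There are $46$ degrees of the given parity in $[18,109]$. For one of them, say $k$, the coordinates of $p_k$ are algebraically independent over $E'=E(p_{k'}:k'<k)$. By the linear systems above, all $\tilde p_{k'}$ with $k'<k$ are over $E'$, and $\tilde p_k=Tp_k$ with $T$ over $E'$. So \eqref{eq:R1} and \eqref{eq:R2} hold for $T$, with $\tilde\rho_j=\rho_j$ and $k'<k$. Lemma~\ref{lem:iso} gives $T=\varepsilon\,\mathrm{id}$ for a sign $\varepsilon$. Nondegeneracy of $G$ then gives $\tilde p_{k'}=\varepsilon p_{k'}$ for $k'<k$, and $\varepsilon=1$ for even degrees.

Thus the two solutions have the same $(p_1,\dots,p_{17})$ up to inversion. Part 3 of the proof of Theorem~\ref{thm:main} now applies, with this tuple as the initial block, the group $\{\pm I\}$ in place of $\OO(3)$, and the distributions counted among the data. \qed

\subsection{Proof of Proposition~\ref{prop:four}}

In the even model $M^n_{k,k'}=M^{-n}_{k,k'}$, by \eqref{eq:bracket}. The data of four datasets whose larger degree equals $k$ then amount to
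\[
4\binom{\lfloor k/2\rfloor+2}2\ \le\ \binom{k+2}2+\frac32(k+2)
\]
real numbers. Let $n_M$ be the total number of data, and let $n_p$ be the number of coordinates of $p_1,\dots,p_d$. Then $n_M-n_p\le\frac34d^2+O(d)$.

Let $r$ be the rank of the Jacobian with respect to the distributions alone. Lemma~\ref{lem:R} applies to every sufficiently large even $s\le d$ and uses only degrees below $s$. Each such level contributes $2s+1$ to the rank for each dataset. Hence $r\ge2d^2-O(d)$.

At a generic point the full Jacobian has locally constant rank, so the fiber is a manifold tangent to its kernel. The projection of this kernel to the coordinates of $p_1,\dots,p_d$ has dimension at least
\[
n_p-n_M+r\ \ge\ \tfrac54d^2-O(d).
\]
For large $d$ this exceeds $3$, so the projection of the fiber is not contained in an $\OO(3)$-orbit, even locally. Nearby points of the fiber come from small polynomial perturbations of $\Phi$ and the $\rho_j$, and these keep the densities positive. \qed

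\subsection{Proof of Corollary~\ref{cor:sample}}\label{app:sample}

(a) Subtracting the known noise covariance from the empirical second moments of the features estimates the data with error $O_P(\sigma^2/\sqrt N)$, which tends to zero. Run Algorithm~\ref{alg:main} on these estimates, solving each system in the least-squares sense over the reals.

The functions $Q_i$ are continuous at the true data. The map $(\psi_i)$ separates orbits, and it is proper because an invariant squared norm is a polynomial in the $\psi_i$. So the initial estimate converges in probability to the orbit of $\Theta_{a_0}$. The remaining systems are finite in number and have full column rank along the compact orbit of the true parameters. Their least-squares solutions are continuous there, which proves consistency.

(b) Apply Theorem~\ref{thm:two}, with truncation degree $d$, to the part of degree $4$. In the pooled case, use the pair of densities $(\rho_1+\rho_2+\rho_3)/3$ and $\rho_2$. We obtain a polynomial structure $\tilde\Phi$ with the same truncated moments as $\Phi$ and with $\tilde\Phi\lp4\notin\OO(3)\Phi\lp4$.

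All projections of both structures lie in the finite-dimensional space $\sqrt{1-|y|^2}\,\R[y]_{\le d}$. The features of degree at most $d$ are coordinates on this space. So, in each dataset, the noiseless images $X$ and $\tilde X$ have the same mean and the same second moment. The component of an observation orthogonal to this space is pure noise and can be discarded.

Subtract the common mean, and let $B$ bound $\|X\|$ and $\|\tilde X\|$. Relative to the Gaussian measure $\gamma=\mathcal N(0,\sigma^2I)$, one observation has density
\[
f(Y)=\E\exp\big(\sigma^{-2}(\langle Y,X\rangle-\|X\|^2/2)\big)\ \ge\ e^{-B^2/(2\sigma^2)},
\]
by Jensen's inequality. Define $\tilde f$ likewise. For independent $X$ and $\tilde X$ we have $\int f\tilde f\der\gamma=\E\exp(\langle X,\tilde X\rangle/\sigma^2)$, and similarly for $f^2$ and $\tilde f^2$. Expanding the exponentials gives
\[
\int\frac{(f-\tilde f)^2}{f}\der\gamma\ \le\ e^{B^2/(2\sigma^2)}\sum_{i\ge3}\frac{\|\E X^{\otimes i}-\E\tilde X^{\otimes i}\|^2}{i!\,\sigma^{2i}}=O(\sigma^{-6}).
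\]
The Kullback--Leibler divergence between the full samples is therefore $O(N\sigma^{-6})$, and Pinsker's inequality completes the proof. \qed

\end{document}
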